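# Local voltage control by batteries on linearised networks with non-uniform R/X ratios: linear plug-and-play controllers, the smallest unstable fleet and the price of decentralisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies batteries that adjust active and reactive power from their own voltage mismatch, on a balanced, linearised network whose reactance-to-resistance ratios differ by a factor of up to $\kappa>1$. First, for strictly proper linear controllers without unstable poles, we characterise the finite families that can be mixed on every radial feeder without instability. All members must split their response between active and reactive power identically at every frequency, however close $\kappa$ is to 1. Second, for first-order negative-feedback controllers on radial feeders, the smallest unstable fleet has $(\pi^2+o(1))/\ln\kappa$ batteries as $\kappa\to1$, and the smallest destabilising loop gain is $\exp(\Theta(1/\ln\kappa))$. Third, for an impedance-weighted tracking objective with strongly convex battery costs and no hard voltage limits, the best cost ratio that can be guaranteed without communication is exactly $1+\Lambda$. Here $\Lambda$ is a loop gain times the squared tangent of half the spread of the impedance angles. A rule with one projected step per sample attains this ratio, up to a dynamic regret term, on radial and meshed networks.

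*Keywords:* Voltage control, energy storage systems, distribution networks, plug-and-play stability, online convex optimisation

## 1. Introduction

Batteries in distribution networks can help a transmission operator hold voltage setpoints at interconnection points. A controller for this service should use both active and reactive power, act once per measurement, and keep working as batteries are added.

Zhao, Parisio and Milanović [1] proposed such a controller for an arbitrary number of batteries. Its distributed implementation uses sparsity of the inverses of the sensitivity matrices $R$ and $X$ and of their quotient. When all lines have the same ratio $x/r$, the quotient is a multiple of the identity. Otherwise it need not be sparse. On a radial feeder, if bus $j$ lies in the subtree of a child $k$ of bus $i$, then $(R^{-1}X)_{ij}=x_i/r_i-x_k/r_k$, where lines carry the index of their downstream bus. This raises the question of what local updates can achieve without a uniform ratio.

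For reactive power alone, local control minimises a weighted convex objective [2, 3], although it can fail to enforce voltage limits [4]. For joint active and reactive control, there are sufficient stability conditions that depend on the network [5], and low-pass filters are used to permit high gains [6]. The closest result is [7, Theorem IV.1]. It proves global stability of monotone control curves, for small steps, under a slope bound inversely proportional to $\min_{a>0}\|X-aR\|$. Plug-and-play conditions for other device classes, such as [8, 9, 10], are also sufficient conditions, and [9] assumes a uniform ratio. These results do not determine which restrictions are necessary, or what they cost.

*Main contribution*

Three results are proved for the linearised model.

i) Theorem 3.1 gives a necessary and sufficient condition for plug-and-play operation of linear voltage-magnitude controllers of arbitrary order on radial feeders. No such controller using both powers remains plug-and-play if some batteries lose their active power response, as full or empty batteries do.

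ii) Theorem 3.2 finds the asymptotically exact size of the smallest unstable fleet of first-order controllers. It also shows that the small-signal gain margin of radial feeders is exponential in $1/\ln\kappa$.

iii) Theorem 3.3 finds the exact price of having no communication for the weighted objective of [2, 3], extended to both powers, and a controller that attains it.

Several known ideas are used. Cones closed under sums and inversion are studied in [11]. The phase-shifting blocks of Section 4.2 rest on the classical secant condition [12]. Appendix B.2 adapts the $L^p$ sector estimate of [13]. Appendix C combines price-of-anarchy arguments [14, 15] with the regret calculation of [16].

## 2. Voltage control problem

Table 1: Main parameters

| Symbol | Meaning |
|---|---|
| $\kappa,\ \xi$ | every line has $x/r\in[\xi/\sqrt\kappa,\ \xi\sqrt\kappa]$, with $\kappa>1$ |
| $c,\ \varepsilon$ | $c=\kappa^{-1/2}$, $\ \varepsilon=(\sqrt\kappa-1)/(\sqrt\kappa+1)=\tanh(\frac14\ln\kappa)$ |
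| $\ell_A,\ \ell_B$ | extreme line directions $(1,c\xi)$ and $(c,\xi)$ |
| $\varphi-\eta,\ \varphi+\eta$ | angles of $\ell_A$ and $\ell_B$ |
| $\mathbf e,\ \mathbf e^\perp$ | $(\cos\varphi,\sin\varphi)$ and $(-\sin\varphi,\cos\varphi)$ |

### 2.1. Distribution network modelling

Bus 0 has fixed voltage, and every other bus has at most one battery. Each line impedance $\ell=(r,x)$ is a nonzero, nonnegative combination of $\ell_A$ and $\ell_B$. Battery injections $p,q$ give the voltage magnitudes

$$v=\bar v+Rp+Xq, \tag{1}$$

where $R+\mathrm iX$ is the inverse of the reduced bus admittance matrix, without shunts. This is the linearisation of the AC equations at zero injection [17]. On a radial feeder, $R_{ij}$ and $X_{ij}$ sum $r$ and $x$ over the lines shared by the paths from bus 0 to $i$ and $j$.

### 2.2. Problem formulation

*Stability.* A *controller* is a nonzero pair $d=(g,h)$ of real, strictly proper rational functions without poles in $\operatorname{Re}s>0$. In deviations from equilibrium it sets $(p_j,q_j)=-d_j(s)v_j$. Put $d_j=0$ where there is no battery. On a radial feeder, with $j^-$ the parent of $j$, the loop equations are

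$$v_{j^-}=v_j+\ell_j\cdot F_j,\qquad F_j=\sum_{i\text{ at or below }j}d_i(s)v_i,\qquad v_0=0. \tag{2}$$

The feeder is *unstable* if (2) has a nonzero solution with $\operatorname{Re}s>0$. A family of controllers is *plug-and-play* if no radial feeder equipped with copies of its members is unstable.

A *branch* is a line together with everything below it. If $F_j=Yv_j$, the branch has the vector admittance

$$\frac{F_j}{v_{j^-}}=\frac{Y}{1+\ell_j\cdot Y}. \tag{3}$$

Admittances add at buses, so they can be computed from the leaves upwards. If no denominator vanishes, (2) forces $v=0$. If one vanishes, connecting that branch directly to bus 0 gives a nonzero solution.

*Performance.* Here meshed networks are allowed. Write $z_j=(p_j,q_j)$ and $M=R\cos\varphi+X\sin\varphi$. Let $\tilde v_t=v-v^{\rm set}_t$ be the mismatch at time $t$, with loads and setpoints varying arbitrarily. The objective is

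$$f_t(z)=\sum_jC_j(z_j)+\frac\gamma2\,\tilde v_t^{T}M^{-1}\tilde v_t . \tag{4}$$

The weight $M^{-1}$ follows [2, 3] and differs from the Euclidean weight in [1]. Local control minimises (4) when $x/r$ is uniform, so any loss is due to non-uniformity. Hard voltage limits are not imposed.

## 3. Local voltage control

### 3.1. Plug-and-play controllers

**Theorem 3.1.** *Let $\kappa>1$. A family of controllers $d_1,\dots,d_m$ is plug-and-play if and only if both of the following hold.*

*(i) There are scalar rational functions $b_k$ with $d_k=b_kd_1$.*

*(ii) For each $s$ with $\operatorname{Re}s>0$, the values of*

$$b_1,\ \dots,\ b_m,\quad \frac1{\ell_A\cdot d_1},\quad \frac1{\ell_B\cdot d_1} \tag{5}$$

*are finite and lie in an open half-plane bounded by a line through the origin. A fraction whose denominator vanishes identically is omitted.*

The proof is in Appendix A. Condition (ii) is a phase condition of a familiar kind. The main content is the necessity of (i), which does not weaken as $\kappa\to1$.

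**Remark 3.1.** If neither $g$ nor $h$ vanishes identically, the family $\{(g,h),(0,h)\}$ violates (i). So does the pair $(1,1)/(s+1)$, $(1,1.01)/(s+1)$. No scalar filter or nonzero rescaling repairs either family. Since (1) is an exact linearisation, the resulting feeders are also unstable under AC power flow at no load.

### 3.2. Size and gain of unstable fleets

Consider the first-order controllers

$$g_j=\frac{a_j}{s+\mu_j},\qquad h_j=\frac{a'_j}{s+\mu'_j},\qquad a_j,a_j',\mu_j,\mu_j'\ge0. \tag{6}$$

They include filtered droop and integral control. Define the static loop gain

$$\Gamma=\max_i\sum_j\big(R_{ij}g_j(0)+X_{ij}h_j(0)\big),$$

with $\Gamma=\infty$ if there is an integrator. Delete all branches without batteries, and merge lines in series through buses with neither a battery nor a branching. Let $D$ be the depth of the resulting tree. It is at most the number of batteries.

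**Lemma 3.1.** *A radial feeder with controllers (6) is not unstable if either*

$$\text{(a)}\ \ D+1\le\frac1\varepsilon\qquad\text{or}\qquad\text{(b)}\ \ \ln(1+\sqrt\kappa\,\Gamma)\le\frac1{\mathrm e\,\varepsilon}-2 .$$

Part (a) allows arbitrary gains, and part (b) arbitrary size.

**Theorem 3.2.** *Among unstable radial feeders with controllers (6), let $n^*(\kappa)$ be the least number of batteries and $\Gamma^*(\kappa)$ the infimum of $\Gamma$. As $\kappa\downarrow1$,*

$$n^*(\kappa)=\frac{\pi^2+o(1)}{\ln\kappa},\qquad \ln\Gamma^*(\kappa)=\Theta\Big(\frac1{\ln\kappa}\Big).$$

*Both upper bounds hold already for unbranched feeders with one common time constant.*

Lemma 3.1 and the lower bounds are proved in Appendix B. The upper bounds are proved in Section 4.2.

### 3.3. Online algorithm design

Battery $j$ measures only $\tilde v_{j,t}$ and makes one projected step per sample:

$$z_{j,t+1}=\Pi_{\mathcal Z_{j,t+1}}\big[z_{j,t}-\alpha_j\Psi_{j,t}\big],\qquad \Psi_{j,t}=\nabla C_j(z_{j,t})+\hat\gamma\,\tilde v_{j,t}\,\mathbf e . \tag{7}$$

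For uniform $x/r$, the update of [1] without its voltage-limit multipliers has this form, and $\hat\gamma=\gamma$ makes (7) a projected gradient method for (4).

### 3.4. Performance analysis

*Assumptions*

A.1 For some $k_j>0$, the function $C_j(z_j)-(\mathbf e^\perp\!\cdot z_j)^2/(2k_j)$ is differentiable, convex and nonnegative.

A.2 The sets $\mathcal Z_{j,t}$ are nonempty, closed and convex, and their union over $t$ has diameter at most $D_j$.

A.3 Along the run, $\|\Psi_{j,t}\|\le G_j$.

For example, $C_j=\frac\omega2\|z_j\|^2$ has $k_j=1/\omega$. State-of-charge limits enter only through $\mathcal Z_{j,t}$. Put $K=\operatorname{diag}(k_j)$, with $k_j=0$ where there is no battery, and

$$\Lambda=\gamma\,\lambda_{\max}(K^{1/2}MK^{1/2})\tan^2\eta .$$

For any comparison sequence $z'_{j,t}\in\mathcal Z_{j,t}$, let $\Delta_j=\sum_{t<T}\|z'_{j,t+1}-z'_{j,t}\|$ and

$$E_T=\sum_j\Big(\frac{D_j^2+2D_j\Delta_j}{2\alpha_j}+\frac{\alpha_jG_j^2T}2+G_j\Delta_j\Big).$$

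With tuned steps, each battery contributes $O(\sqrt{T(1+\Delta_j)})$, with a constant depending only on $D_j$ and $G_j$.

**Theorem 3.3.** *Assume A.1–A.3, on a radial or meshed network.*

*(a) With $\hat\gamma=\gamma/(1+\Lambda)$,*

$$\sum_{t=1}^Tf_t(z_t)\le(1+\Lambda)\Big(\sum_{t=1}^Tf_t(z'_t)+E_T\Big).$$

*(b) For every $\Lambda>0$, no controller in which batteries observe only their own mismatch can guarantee a smaller factor with an $o(T)$ additive term. This includes nonlinear and randomised controllers that know the network.*

*(c) With $\hat\gamma=\gamma$ and constant data, the supremum of $f(z)/\min f$ over instances with a given $\Lambda>0$ and equilibria $z$ of (7) is*

$$\Big(\frac{4+\Lambda}{4-\Lambda}\Big)^2\ \text{ if }\Lambda<4,\qquad\infty\ \text{ if }\Lambda\ge4 .$$

The upper bounds are proved in Appendix C and the lower bounds in Section 4.1.

## 4. Case study

This section constructs the extremal feeders analytically.

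### 4.1. Static operating condition

Write $z_j^\parallel=\mathbf e\cdot z_j$ and $z_j^\perp=\mathbf e^\perp\!\cdot z_j$. On a radial feeder, $\tilde v^TM^{-1}\tilde v=\sum_j(\tilde v_j-\tilde v_{j^-})^2/\tau_j$, where $\tau_j=\mathbf e\cdot\ell_j$.

*Proof of Theorem 3.3(b).* Take the path $0$–$1$–$2$ with lines $\mathbf e+\tan\eta\,\mathbf e^\perp$ and $\mathbf e-\tan\eta\,\mathbf e^\perp$. Bus 2 has a battery with cost $\|z\|^2/(2k)$ and a large feasible disc, so $\Lambda=2\gamma k\tan^2\eta$. Let the uncontrolled mismatch be $(\varsigma,0)$, with a constant sign $\varsigma=\pm1$. Then

$$f(z)=\frac{\|z\|^2}{2k}+\gamma\big[(z^\parallel)^2+(\varsigma+z^\perp\tan\eta)^2\big],\qquad\min f=\frac\gamma{1+\Lambda}.$$

The battery observes $\tilde v_2=2z^\parallel$, which is independent of $\varsigma$. Averaged over the two signs, the cost of any action is at least $\gamma$. ∎

*Lower bound in Theorem 3.3(c).* Let $\gamma=1$, $b=\frac12\tan\eta$, $L=\Lambda/\tan^2\eta$ and $\lambda=b^2L=\Lambda/4$. Take a path with $N$ batteries and costs $(z_j^\perp)^2/(2k_j)$. The feasible sets are long symmetric segments of the $p$-axis for odd $j$ and of the $q$-axis for even $j$. Thus $z_j^\perp=\delta_jz_j^\parallel$, where $\delta_j=-\tan\varphi$ or $\cot\varphi$ respectively, and $b|\delta_j|<1/2$.

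Set $w_0=0$, $w_1=J_1=1$, $J_{N+1}=0$ and, for $1\le j<N$,

$$w_{j+1}=w_j\frac{1+b|\delta_j|}{1-b|\delta_{j+1}|},\qquad J_{j+1}=J_j\frac{1-b|\delta_j|}{1+b|\delta_j|}.$$

The product $w_jJ_j(1-b|\delta_j|)$ is constant, so $E=\sum_j(w_j-w_{j-1})J_j$ grows linearly in $N$. Choose

$$\tau_j=\frac{w_j-w_{j-1}}{J_j},\qquad \ell_j=\tau_j\big(\mathbf e-(-1)^j\tan\eta\,\mathbf e^\perp\big),\qquad k_j=\frac{L(J_j-J_{j+1})}{w_j}.$$

Then $MKw=Lw$ with $w>0$. Hence $L$ is the largest eigenvalue, and the instance has the required $\Lambda$.

Let $z_j^\perp=bk_jw_j$, and choose the setpoints so that $\tilde v_j=-b\delta_jw_j$ at $z$. Since $\delta_jz_j^\perp/k_j+\tilde v_j=0$, this is an equilibrium. Its battery cost is $\lambda E/2$, and

$$\tilde v_j-\tilde v_{j-1}=-(-1)^j(w_j-w_{j-1})\qquad(j\ge2).$$

Telescoping gives $\sum_{i\ge j}z_i^\perp=bLJ_j$ and $\sum_{i\ge j}z_i^\parallel=(-1)^j\lambda J_j+O(J_N)$. The voltage increment that $z$ produces on line $j$ is therefore

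$$-(-1)^j\lambda(w_j-w_{j-1})+O(\tau_jJ_N).$$

Because $\sum_j\tau_jJ_N^2\le w_NJ_N=O(1)$, we have $Rp+Xq=\lambda\tilde v$ up to an error of bounded $M^{-1}$-norm. For each fixed real $a$,

$$f(az)=\tfrac12E\big[\lambda a^2+(1-\lambda+\lambda a)^2\big]+O(\sqrt E).$$

For $\lambda<1$, compare $a=1$ with $a=(\lambda-1)/(\lambda+1)$. The ratio tends to $(1+\lambda)^2/(1-\lambda)^2$ as $N\to\infty$. Assumption A.1 survives an increase of the $k_j$, so letting $\lambda\uparrow1$ also settles $\Lambda\ge4$. ∎

Table 2: Exact worst-case cost ratios for $x/r\in[1/2,2]$, where $\tan\eta=1/3$

| $\gamma\lambda_{\max}(K^{1/2}MK^{1/2})$ | 9 | 18 | 27 | 36 |
|---|---|---|---|---|
| $\hat\gamma=\gamma$ | 25/9 | 9 | 49 | ∞ |
| $\hat\gamma=\gamma/(1+\Lambda)$ | 2 | 3 | 4 | 5 |

### 4.2. Dynamic operating condition

We prove the upper bounds in Theorem 3.2. Fix a small $\nu>0$, let $l=\ln\kappa\to0$, and put $\theta=\nu\sqrt l$. Give every controller the parameter $\mu=\frac12\sin\theta$, and take $s=\frac12\sin\theta-\mathrm i\cos\theta$. Then $\operatorname{Re}s>0$ and

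$$\lambda:=\frac1{s+\mu}=\mathrm e^{\mathrm i(\pi/2-\theta)}.$$

A path and a solution of (2) are built together, starting at the far end. Write $F_A=\ell_A\cdot F$ and $F_B=\ell_B\cdot F$. A type A battery uses only active power. It adds $a\lambda v$ to $F_A$ and $ca\lambda v$ to $F_B$, for any chosen $a>0$. A type A line adds a positive multiple of $F_A$ to $v$. Type B is symmetric and uses reactive power.

*Blocks.* Suppose that $v$ lags $F_A$ by $\theta$. For $0<\omega<\pi/2-2\theta$, a type A battery can turn $F_A$ through $\omega$, and a type A line can then turn $v$ through $\omega$. By the sine rule, their moduli are multiplied by

$$\frac{\cos2\theta}{\cos(2\theta+\omega)}\qquad\text{and}\qquad\frac{\sin(\theta+\omega)}{\sin\theta}\in\Big[1,\,1+\frac\omega\theta\Big]. \tag{8}$$

A *block* consists of $n$ such pairs with angles summing to $\pi$. It preserves the lag and multiplies $F_A$ by a negative number $-m$. With equal angles and $n$ at least a constant $n_\nu$,

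$$\ln m=n\int_{2\theta}^{2\theta+\pi/n}\tan t\,dt\le(1+\nu)\Big(2\pi\theta+\frac{\pi^2}{2n}\Big).$$

Every larger $m$ is obtained by varying the angles, since $m\to\infty$ as one angle tends to $\pi/2-2\theta$. Hence any $m$ with $\ln m\ge\sqrt l/2$ is realised with

$$n\le(1+O(\nu))\frac{\pi^2}{2\ln m}+n_\nu . \tag{9}$$

*Alternating the types.* At the start of block $k$, let $\rho_k$ be the flow of that block's type divided by the other flow. The update of the flows gives

$$m_k=\frac{1/\rho_k-c}{c-\rho_{k+1}}. \tag{10}$$

If $\rho_{k+1}>0$, the next block starts with the correct lag. Define

$$t_1=l/2,\qquad t_{k+1}=t_k+(l+t_k^2)/2,$$

and let $H$ be the first index with $t_H\ge1$. Then $t_H<2$. Also $H=O(l^{-1/2})$, because $t_k$ reaches $\sqrt l$ in $O(l^{-1/2})$ steps, and $1/t_k$ falls by at least $1/3$ per step while $t_k\le1$.

Prescribe $\rho_k=\mathrm e^{-t_k}$ for $k\le H$ and $\rho_{H+1}=-1/2$, and define $m_k$ by (10). Then $1.1<m_H<15$. For $k<H$,

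$$\rho_{k+1}+\rho_k^{-1}-2c\ \ge\ 2\cosh t_k-(t_{k+1}-t_k)-2\mathrm e^{-l/2}\ \ge\ (1-l/2)(l+t_k^2)/2,$$

and $0<c-\rho_{k+1}\le t_{k+1}$. Thus $m_k>1$, and with $B_k=1/(l+t_k^2)$,

$$\frac1{\ln m_k}\le1+\frac1{m_k-1}\le1+\frac{2t_kB_k+1}{1-l/2}.$$

Since $2t_kB_k\le l^{-1/2}$, (9) applies. Moreover $B_{k+1}\le B_k/(1+t_k)$, so $t_kB_k\le B_k-B_{k+1}+1$ and $\sum_{k<H}t_kB_k\le1/l+H$. The blocks therefore use at most

$$(1+O(\nu))\frac{\pi^2}l+O_\nu(l^{-1/2}) \tag{11}$$

batteries.

*The two ends.* Start with $v=1$ and one type B battery, giving $(F_A,F_B)=(c\lambda,\lambda)$ and $\rho_1=c$. A type A line reduces the lag to $\theta$ and makes $|v|=\cot\theta$.

After block $H$, let $\beta$ be the argument of that block's flow. The other flow has argument $\beta+\pi$, and $v$ has argument $\beta-\theta$. One battery of the other type adds a vector of argument $\beta+\pi/2-2\theta$ to that other flow, and can turn it to argument $\beta+\pi-\theta$. It now points opposite to $v$, so a final line brings $v$ to zero. This end is bus 0, and the feeder is unstable. Letting $\nu\to0$ in (11) gives the bound on $n^*$.

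*The gain.* Keep $\nu$ fixed. The $m_k$ are bounded, by (10) and $t_{k+1}-l/2\ge t_k\ge l/2$. The $|\rho_k|$ lie in $[\mathrm e^{-2},1]$. So on each line the flow of that line's type has modulus $\exp(\pm O(H))$. By (8), all voltages except $v_0$ have modulus between 1 and $\cot\theta\,\exp(\pi H/\theta)=\exp(O(1/l))$.

Each gain is a flow increment divided by a voltage, and each line length is a voltage increment divided by a flow. Hence $\Gamma\le\exp(O(1/l))$. ∎

## 5. Conclusion

On linearised radial feeders, any non-uniformity of $x/r$ forces linear plug-and-play controllers to share one split between active and reactive power. For first-order controllers and small spreads, instability nevertheless needs about $\pi^2/\ln\kappa$ batteries and exponentially large gain. For objective (4), a gain reduction determined by the single number $\Lambda$ gives the best guarantee available without communication.

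The constant in the exponent of $\Gamma^*$ remains open. Unbalanced networks, loaded AC operating points and hard voltage limits are not covered.

## Appendix A. Proof of Theorem 3.1

*Sufficiency.* Under (i), a solution of (2) has $F_j=J_jd_1$ with scalars $J_j$. Let $b_{k(j)}$ belong to the controller at bus $j$. Summation by parts gives

$$\sum_{\text{batteries}}b_{k(j)}|v_j|^2+\sum_{\text{lines}}\overline{\ell_j\cdot d_1}\,|J_j|^2=0 .$$

By (ii), all nonzero terms lie in one open half-plane. So $v_j=0$ at every battery, and then $v=0$.

*Attainable admittances.* Now assume that the family is plug-and-play, and fix $s$ with $\operatorname{Re}s>0$. No denominator in (3) vanishes. Call a finite sum of branch admittances *attainable*. Since line lengths are free,

$$\ell\cdot Y\notin(-\infty,0)\quad\text{for every attainable }Y\text{ and every admissible line }\ell. \tag{A.1}$$

Let $\mathcal C\subset\mathbb C^2$ be the closure of the positive multiples of attainable vectors. It is a convex cone, and short lines show that it contains each $d_k(s)$.

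Use the coordinates $Y_A=\ell_A\cdot Y$, $Y_B=\ell_B\cdot Y$, which are valid because $\kappa>1$. The vector $Y/(1+tY_A)$ is a positive multiple of $Y+t\overline{Y_A}Y$. Letting $t\to\infty$, and using continuity and symmetry, we obtain

$$Y\in\mathcal C\ \Longrightarrow\ (1,Y_B/Y_A)\in\mathcal C\ \text{ and }\ (Y_A/Y_B,1)\in\mathcal C, \tag{A.2}$$

whenever the respective quotient is defined.

*Necessity of (i).* If (i) fails, choose $s$ so that $d_1(s)$ is not a real vector and is linearly independent of some $d_k(s)$. Let

$$\Omega=\{\omega\in\mathbb C:(1,\omega)\in\mathcal C\}.$$

This set is closed and convex. Applying (A.2) to $d_1+td_k$ shows that it has two distinct points $\omega_1,\omega_2$. We show that $\Omega=\mathbb C$.

First, $\Omega$ has a nonreal point. Otherwise, for $Y\in\mathcal C$ and large $t$, applying (A.2) to $Y+t(1,\omega_i)$ shows that $(Y_B-\omega_iY_A)/(Y_A+t)$ is real. Multiplying by $t$ and letting $t\to\infty$ shows that $Y_B-\omega_iY_A$ is real for $i=1,2$. Thus $Y$ is real, contrary to the choice of $s$.

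Next take nonzero $\omega,\omega'\in\Omega$. Let $\mathcal T\ne\{0\}$ be the closed convex cone generated by $\Omega-\omega$. The vector $(1,\omega)+t(1/\omega',1)$ lies in $\mathcal C$, so

$$\omega+\frac{t(\omega'-\omega)}{\omega'+t}\in\Omega\qquad\text{for small }t>0 .$$

Hence $(\omega'-\omega)/\omega'\in\mathcal T$. Letting $\omega'$ approach $\omega$ along segments in $\Omega$, and rescaling, gives

$$\omega^{-1}\mathcal T\subset\mathcal T. \tag{A.3}$$

If $\omega$ is nonreal, $\mathcal T$ is invariant under a rotation through an angle other than $0$ or $\pi$. Then $\mathcal T=\mathbb C$, so $\omega$ is interior to $\Omega$. By connectedness, $\Omega$ contains the closed upper or lower half-plane. At $\omega=-1$, (A.3) now gives $\mathcal T=\mathbb C$ as well. So $\Omega$ meets, and therefore contains, the other open half-plane.

It follows that $\mathcal C$ contains every $(1,\omega)$ and $(\omega,1)$, and so $\mathcal C=\mathbb C^2$. Some attainable $Y$ then has direction close to $(-1+\mathrm i,-1-\mathrm i)$. A convex combination of $Y_A$ and $Y_B$ is negative, contradicting (A.1).

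*Necessity of (ii).* We may now assume (i). Call $s$ *regular* if $\operatorname{Re}s>0$ and all values in (5) are finite and nonzero. Two facts hold at regular points.

(α) *The values do not positively span $\mathbb C$.* Otherwise (A.2) gives $\mathcal C=\mathbb Cd_1$. Take $\ell\in\{\ell_A,\ell_B\}$ with $\ell\cdot d_1\neq0$. Choose attainable $Y,Y'$ with $\ell\cdot Y$ and $\ell\cdot Y'$ in the open second and third quadrants.

Start with many copies of $Y$. Add copies of $Y'$ one at a time, each through a line $t\ell$ with $t$ decreasing from $\infty$ to 0. The contribution $Y'/(1+t\ell\cdot Y')$ is continuous and bounded in $t$. So the product of $\ell$ with the total stays in the left half-plane while its imaginary part changes sign. This contradicts (A.1).

(β) *If the values lie on a line through 0, they lie on one ray.* Otherwise some $b_k\,\ell\cdot d_1$ is negative, and a single battery can be made unstable.

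Suppose that (ii) fails at $s$. Then two functions in (5) have a negative ratio at some regular point. If $s$ is regular, this follows from (α). If not, one function has a zero or pole at $s$ and takes negative values nearby, while $b_1=1$.

If this ratio is constant, (β) fails at any real regular point. If it is not constant, (β) supplies a third value off the line through the two opposite values. By the open mapping theorem, the three values positively span $\mathbb C$ at a nearby regular point, contradicting (α). ∎

## Appendix B. Proof of Lemma 3.1 and the lower bounds in Theorem 3.2

Work on the reduced tree of Section 3.2. By conjugation, assume $\operatorname{Re}s>0\ge\operatorname{Im}s$, so that $g_j(s)$ and $h_j(s)$ lie in the closed first quadrant.

For a flow $F=(P,Q)$, put $U=P+\xi Q$ and $W=\varepsilon(\xi Q-P)$. Then

$$\ell\cdot F=\rho(U+\sigma W),\qquad\rho=(r+x/\xi)/2,\qquad\sigma\in[-1,1].$$

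Write admittances as $(y,w)=(U,W)/v$, and put $u=w/y$. A battery contributes

$$a'(1,\delta')+\mathrm ia(1,\delta),\qquad a'>0,\quad a\ge0,\quad\delta,\delta'\in[-\varepsilon,\varepsilon].$$

A line sends $(y,w)$ to $(1,u)/\big(1/y+\rho(1+\sigma u)\big)$, so it preserves $u$. If $\operatorname{Re}y>0$ and $|u|<1$, the denominator has positive real part, and the result is a positive combination of

$$(y,w)\qquad\text{and}\qquad(1+\sigma\bar u)(1,u). \tag{B.1}$$

Thus $\operatorname{Re}y$ stays positive, and instability requires $|u|\ge1$ on some line.

### B.1. Depth

Define the convex cone $\mathcal K(b)=\{\operatorname{Re}y>0,\ |w|\le b\operatorname{Re}y+\varepsilon\operatorname{Im}y\}$. Batteries lie in $\mathcal K(\varepsilon)$. In $\mathcal K(b)$ we have $|u|^2\le m:=b^2+\varepsilon^2$.

If $m<1$, then $|\sin\arg(1+\sigma\bar u)|\le\sqrt m$. So both vectors in (B.1) lie in $\mathcal K(b')$, where $b'=(1+\varepsilon)\sqrt{m/(1-m)}\ge b$. With $m'=b'^2+\varepsilon^2$,

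$$\frac{1+\varepsilon}{m'+\varepsilon}=\frac{1+\varepsilon}{m+\varepsilon}-1 .$$

At $m=2\varepsilon^2$ this quotient exceeds $1/\varepsilon-1$. By induction, the top line of a branch of depth $d\le1/\varepsilon-1$ satisfies

$$\frac{1+\varepsilon}{|u|^2+\varepsilon}>\frac1\varepsilon-d\ge1. \tag{B.2}$$

Hence $|u|<1$, which proves Lemma 3.1(a).

### B.2. Gain

Hypothesis (b) implies $\mathrm e\varepsilon\le1/2$. Choose $\beta\in(0,\pi/4]$ with $\sin^2\beta=\mathrm e\varepsilon$, and put $a=\tan^2\beta$. Then $(1+\sqrt\kappa\,\Gamma)^a\le\mathrm e$.

Let $m_i=|g_i(s)|+\xi|h_i(s)|$. For a nonzero solution of the equations at and below bus $j$, we prove by induction that $|u_j|\le\sin\beta$ and

$$\sin\beta\sum_im_i|v_i|^{1+a}\le\operatorname{Re}\big(\mathrm e^{-\mathrm i\beta}U_j\overline{v_j}\big)|v_j|^{a-1}. \tag{B.3}$$

All sums run over that subtree. A single battery satisfies (B.3), because its two channels lie in the first quadrant.

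Assume (B.3) at $j$. Put $S=\sum_im_i|v_i|$ and $A=(R+X/\xi)/2$. Both $R$ and $X/\xi$ lie entrywise between $(1-\varepsilon)A$ and $(1+\varepsilon)A$. Hence

$$|v_i-v_j|\le(1+\varepsilon)\sum_kA_{ik}m_k|v_k|,\qquad\sum_iA_{ik}m_i\le\frac\Gamma{1-\varepsilon}.$$

These give $|v_j|\sum_im_i\le(1+\sqrt\kappa\,\Gamma)S$. By Hölder's inequality and (B.3),

$$S^{1+a}\le\Big(|v_j|\sum_im_i\Big)^a\frac{|U_j|}{\sin\beta}\le\frac{\mathrm eS^a|U_j|}{\sin\beta}.$$

Thus $|W_j|\le\varepsilon S\le|U_j|\sin\beta$, as required.

Along line $j$, the voltage $v(t)=v_j+tU_j(1+\sigma u_j)$ does not vanish, and $|\arg(1+\sigma u_j)|\le\beta$. Replace $v_j$ by $v(t)$ on the right of (B.3). The derivative of that expression is at least

$$\tfrac12|v(t)|^{a-1}|U_j|^2\,|1+\sigma u_j|\,\big[(1+a)\cos2\beta-(1-a)\big]=0 .$$

So the inequality persists to the parent bus. Adding the inequalities for the branches and the battery there completes the induction. This proves Lemma 3.1(b), and with it $\ln\Gamma^*\ge(4/\mathrm e-o(1))/\ln\kappa$.

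### B.3. The constant $\pi^2$

For $0<\varrho<1$, let $n(\varrho)$ be the least number of batteries in a branch whose top line has $|u|\ge\varrho$ and whose other lines have $|u|<\varrho$. The minimum is over all controllers (6) and all $s$. Then $n^*\ge n(\varrho)$, and (B.2) gives

$$n(\varrho)\ge\frac1\varepsilon-\frac{1+\varepsilon}{\varrho^2+\varepsilon}. \tag{B.4}$$

Fix $S_0>0$, a number $0<\nu<\min\{0.1,\,S_0/(20+5S_0)\}$ and an integer $H$. Put $S_k=S_0(1+\nu)^{2k}$ and $\varrho_k=\sqrt{\varepsilon S_k}$. Let $\varepsilon\to0$, allowing implied constants to depend on $S_0,\nu,H$. We prove, for $0\le k<H$, that

$$n(\varrho_{k+1})\ge\min\Big\{n(\varrho_k)+I_k,\ \ n(\varrho_{k-1})+\frac{4\nu}\varepsilon\Big\}, \tag{B.5}$$

where, for an absolute constant $C$,

$$I_k=(1-C\nu)\frac{\pi^2}{4\varepsilon}\Big(\frac1{1+S_k}-\frac1{1+S_{k+1}}\Big)\le\frac{2\nu}\varepsilon .$$

Induction then gives $n(\varrho_H)\ge\sum_{k<H}I_k$. Letting $H\to\infty$, $\nu\to0$ and $S_0\to0$ yields $\liminf\varepsilon n^*\ge\pi^2/4$. This is the claim, since $\varepsilon\sim\frac14\ln\kappa$.

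*Step 1: decomposition.* Suppose that all lines below a bus have $|u|\le\varrho'$, where $\varepsilon\le\varrho'\le1/2$. Put $\varrho''=\varrho'/\sqrt{1-\varrho'^2}$. By (B.1), all contributions at that bus lie in the convex cone of vectors

$$\mathrm ia(1,\delta)+(y_0,w_0),\qquad a\ge0,\quad\delta\in[-\varepsilon,\varepsilon],\quad|\operatorname{Im}y_0|,|w_0|\le\varrho''\operatorname{Re}y_0 . \tag{B.6}$$

Here $a\le2|y|$. So, with $\psi=\arg y$,

$$|u|\le\varrho''\cos\psi+2\varepsilon,\qquad\sin\psi\ge-\varrho''. \tag{B.7}$$

*Step 2: a window on one path.* Write $\varrho=\varrho_k$, and take a branch attaining $n(\varrho_{k+1})$. Descend from its top to a leaf, always entering a child branch with the largest maximum of $|u|$. Then follow this path upwards. At each bus, add the contribution of the battery and side branches continuously, first its part $(y_0,w_0)$ and then its part $\mathrm ia(1,\delta)$.

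Consider the window that ends when $|u|$ first equals $(1+\nu)\varrho$, and starts at the last earlier moment with $|u|=\varrho$. By (B.7), throughout the window,

$$\cos\psi\ge1-\nu,\qquad\sin\psi\ge-O(\sqrt\varepsilon).$$

Suppose that a side branch at a bus in the window contains a line with $|u|\ge\varrho/2$. By (B.7) and the choice of path, the child branch on the path contains a line with $|u|\ge\varrho/(1+\nu)$. There are then at least $n(\varrho_{k-1})+n(\varrho/2)$ batteries. By (B.4), $n(\varrho/2)\ge4\nu/\varepsilon$, so (B.5) holds.

*Step 3: dynamics in the window.* In the remaining case, (B.6) holds for the added contributions with $\varrho'=\varrho/2$. The additions can be parametrised as

$$\text{(I)}\ \ d(y,w)=\mathrm i|y|(1,\delta)\,da,\qquad\text{(II)}\ \ d(y,w)=|y|(1+\mathrm i\beta_1,\beta_2)\,dx,$$

with $\beta_1$ real and $|\beta_1|,|\beta_2|\le0.6\varrho$. Define

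$$\vartheta=\arg u,\qquad G=\sin\psi+(1+2\nu)\varrho|\sin\vartheta|,\qquad b=(1+2\nu)(\varrho+\varepsilon/\varrho)=O(\sqrt\varepsilon).$$

During (I), direct differentiation gives

$$\frac{d\psi}{da}=\cos\psi,\qquad\frac{d\vartheta}{da}=-\cos\psi+O(\sqrt\varepsilon),\qquad\frac{d\ln|u|}{da}=-\sin\psi+\frac\delta{|u|}\sin(\psi+\vartheta).$$

Use $|\sin(\psi+\vartheta)|\le|G|+(1+O(\sqrt\varepsilon))|\sin\vartheta|$. For small $\varepsilon$ we get

$$\frac{dG}{da}\ge1-3\nu,\qquad\frac{d\ln|u|}{da}\le-G+\nu|G|+b|\sin\vartheta|. \tag{B.8}$$

During (II), $d\ln u=\mathrm e^{-\mathrm i\psi}(\beta_2/u-1-\mathrm i\beta_1)\,dx$ and $d\psi=(\beta_1\cos\psi-\sin\psi)\,dx$. Since $G<0$ implies $\psi<0$,

$$d\ln|u|\le-\tfrac14dx,\qquad|d\vartheta|\le2\,dx,\qquad dG\ge-O(\sqrt\varepsilon)\,dx\ \text{ wherever }G<0. \tag{B.9}$$

A line fixes $u$ and moves $\psi$ towards $\arg(1+\sigma\bar u)$. The sine of that angle is at least $-(1+2\nu)\varrho|\sin\vartheta|$. So a line cannot increase the negative part of $G$.

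*Step 4: summation.* Let $X_0=\int dx$ over the window. The negative part of $G$ is always $O(\sqrt\varepsilon)$. Its total increase is $O(\sqrt\varepsilon X_0)$, and during (I) it falls at rate at least $1-3\nu$ while positive. Therefore

$$\int_{G<0}da=O\big(\sqrt\varepsilon(1+X_0)\big).$$

Let $A_0=\int_{G\ge0}da$, and let $n'$ be the number of buses in the window. Each bus has at most one phase (I). By (B.8) and the Cauchy–Schwarz inequality,

$$\int_{G\ge0}G\,da\ge(1-3\nu)\frac{A_0^2}{2n'}.$$

The function $\int_0^\vartheta(|\sin t|-2/\pi)\,dt$ is bounded and 1-Lipschitz. During (I), $-d\vartheta/da\in[1-2\nu,1+2\nu]$. Together with (B.9), this gives

$$\int|\sin\vartheta|\,da\le(2/\pi+2\nu)A_0+O(1+X_0).$$

Now integrate $d\ln|u|$ over the window. The term $-X_0/4$ absorbs the errors proportional to $X_0$, leaving

$$\ln(1+\nu)\le b\Big(\frac2\pi+2\nu\Big)A_0-(1-4\nu)\frac{A_0^2}{2n'}+O(\sqrt\varepsilon)\le\frac{n'b^2(2/\pi+2\nu)^2}{2(1-4\nu)}+O(\sqrt\varepsilon).$$

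Here $b^2=(1+2\nu)^2\varepsilon(1+S_k)^2/S_k$, and

$$\frac1{1+S_k}-\frac1{1+S_{k+1}}\le\frac{(2\nu+\nu^2)S_k}{(1+S_k)^2}.$$

Hence $n'-1\ge\max\{1,I_k\}$ for a suitable $C$ and small $\varepsilon$.

The line above the first bus of the window has $|u|\ge\varrho$, so its branch has at least $n(\varrho)$ batteries. Each later bus adds at least one, because the tree is reduced. This proves (B.5). ∎

## Appendix C. Proof of the upper bounds in Theorem 3.3

Put $M_\perp=X\cos\varphi-R\sin\varphi$, so that $Rp+Xq=Mz^\parallel+M_\perp z^\perp$. For a real vector $a\ne0$, let $u=(R+\mathrm iX)a$. Then

$$a^T(R+\mathrm iX)a=\sum_{\text{lines }ij}\frac{|u_i-u_j|^2}{r_{ij}-\mathrm ix_{ij}}$$

is nonzero and has argument in $[\varphi-\eta,\varphi+\eta]$. Therefore $M\succ0$ and $\|M^{-1/2}M_\perp M^{-1/2}\|\le\tan\eta$.

Fix a time and two dispatches $z,z'$, with battery costs $C,C'$ and mismatches $\tilde v,\tilde v'$. Define nonnegative $V,V',B$ by

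$$V^2=\gamma\tilde v^TM^{-1}\tilde v,\qquad V'^2=\gamma\tilde v'^TM^{-1}\tilde v',\qquad B^2=\sum_{\text{batteries}}\frac{(z_j^\perp-z_j'^\perp)^2}{k_j}.$$

We have $z^\parallel-z'^\parallel=M^{-1}\big(\tilde v-\tilde v'-M_\perp(z^\perp-z'^\perp)\big)$. Let $\Psi$ be the direction in (7), evaluated at $z$. Then A.1 and the Cauchy–Schwarz inequality give

$$\langle\Psi,z-z'\rangle\ge C-C'+\tfrac12B^2+\frac{\hat\gamma}\gamma\big(V^2-VV'-\sqrt\Lambda\,VB\big). \tag{C.1}$$

*Part (a).* Let $m=1+\Lambda$. Multiply (C.1) by $m$, and use

$$VV'\le\frac{V^2}{2m}+\frac{mV'^2}2,\qquad\sqrt\Lambda\,VB\le\frac{\Lambda V^2}{2m}+\frac{mB^2}2 .$$

Since $C\ge0$, the result is

$$f(z)-mf(z')\le m\langle\Psi,z-z'\rangle. \tag{C.2}$$

Fix a battery and omit its index. Extend its feasible set and comparison sequence constantly to time $T+1$. Nonexpansiveness of the projection gives

$$\langle\Psi_t,z_t-z'_{t+1}\rangle\le\frac{\|z_t-z'_{t+1}\|^2-\|z_{t+1}-z'_{t+1}\|^2}{2\alpha}+\frac{\alpha G^2}2 .$$

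By A.2, $\|z_t-z'_{t+1}\|^2\le\|z_t-z'_t\|^2+2D\|z'_{t+1}-z'_t\|$. Replacing $z'_{t+1}$ by $z'_t$ on the left costs at most $G\|z'_{t+1}-z'_t\|$. Summing over times and batteries bounds $\sum_t\langle\Psi_t,z_t-z'_t\rangle$ by $E_T$. With (C.2), this proves (a).

*Part (c).* Let $\Lambda<4$ and $\chi=(4+\Lambda)/(4-\Lambda)$. Put $a=\sqrt{2C}$ and $a'=\sqrt{2C'}$, so that $B\le a+a'$ by A.1. With $\hat\gamma=\gamma$, (C.1) gives

$$\begin{aligned}
&2\big[\chi\langle\Psi,z-z'\rangle-f(z)+\chi^2f(z')\big]\\
&\quad\ge(\chi-1)(a^2+\chi a'^2)+\chi B^2+(\chi V'-V)^2+2(\chi-1)V^2-2\chi\sqrt\Lambda\,VB\\
&\quad\ge\chi\Big[\Big(1+\frac\Lambda4\Big)B^2-2\sqrt\Lambda\,VB+\frac{\Lambda V^2}{1+\Lambda/4}\Big]\ \ge0 .
\end{aligned}$$

The second inequality uses $a^2+\chi a'^2\ge\chi B^2/(\chi+1)$. At an equilibrium, $\langle\Psi,z-z'\rangle\le0$ for every feasible $z'$. Hence $f(z)\le\chi^2f(z')$. ∎
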